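# Limits of Learning Elliptic Partial Differential Equations in Reproducing Kernel Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the choice of kernel can improve reproducing kernel Hilbert space (RKHS) estimators of Green's functions. We consider self-adjoint, uniformly elliptic, second-order equations with bounded measurable coefficients on the $d$-dimensional torus. The data are $n$ subgaussian forcings with Matérn-type covariance of order $s>d/2$, and their solutions corrupted by noise of bounded mean square $L^2$ norm. Over all kernels, the best worst-case prediction error of ridge regression has exact order $n^{-(2s+4)/(2s+4+d)}$. The lower bound holds for every estimator that is linear in the observed solutions, even if an oracle selects among $\exp(cn^{d/(2s+4+d)})$ of them. A symmetric wavelet kernel attains it. The equations themselves are much easier to learn. When the input covariance is known, a nonlinear estimator has error $O(\log n/n)$ in every dimension, and $O(1/n)$ if the noise bound holds in a Sobolev norm of positive order. This follows from a Lipschitz estimate that recovers a Green's function from its wavelet coefficients in a band of constant width.

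**Keywords:** Green's functions, elliptic equations, reproducing kernel Hilbert spaces, linear estimators, minimax lower bounds

## 1 Introduction

A linear partial differential equation (PDE) can be solved for any new forcing once its Green's function is known. Stepaniants (2023) proposed to estimate this function from noisy input-output pairs by ridge regression in an RKHS, and showed how to build symmetry and causality into the kernel. His oracle inequality compares the estimator with the best element of the RKHS. The excess risk is of order $n^{-r/(r+1)}$, where $r$ describes the spectral decay of the kernel and the constant grows with the norm of that element. Smoother kernels bring the exponent closer to one, but they approximate singular Green's functions less well. We ask which rate remains when the target is an actual Green's function and the kernel is chosen as well as possible.

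Our driving example is the equation
$$
Lu:=-\nabla\cdot(A\nabla u)+Vu=f\quad\text{on } D=\mathbb R^d/\mathbb Z^d, \tag{1}
$$
where $A$ is symmetric, both coefficients are measurable, and
$$
\Lambda^{-1}I\preceq A\preceq\Lambda I,\qquad \Lambda^{-1}\le V\le\Lambda
$$
for a fixed $\Lambda>1$. We write $\mathcal E$ for the set of solution operators $T=L^{-1}$. Their Green's functions are unbounded for $d\ge2$, so they belong to no RKHS with a continuous kernel.

Most earlier work on noisy data concerns classes defined by norm bounds or spectral decay. These include RKHS balls in functional regression (Yuan and Cai, 2010; Lian, 2015), operators with known eigenvectors (de Hoop et al., 2023), and balls of operators between Sobolev spaces (Jin et al., 2023; Chen and Sanz-Alonso, 2026b). The lower bounds for these classes use operators that need not solve any PDE. The closest statistical result is that of Chen and Sanz-Alonso (2026a), who learn elliptic pseudo-differential operators by sparse wavelet regression. They require smooth symbols, and obtain a nearly parametric rate in sufficiently weak operator norms. For bounded measurable coefficients, Boullé et al. (2023) and Schäfer and Owhadi (2024) show that polylogarithmically many noiseless solves with specially designed forcings suffice.

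We keep the random design, the finite-energy noise and the prediction error of Stepaniants (2023), and take the worst case over $\mathcal E$. Suppose that the input covariance is comparable to $(I-\Delta)^{-s}$ and that the noise has bounded mean square $H^\tau$ norm, where $0\le\tau<d/2<s$. We prove three results.

1. **A barrier for all kernels.** Every estimator that is linear in the outputs has worst-case error at least of order $n^{-(2s+4)/(2s+4+d-2\tau)}$. Selecting a kernel from a very large family does not help. The error also stays polynomially larger than $1/n$ on classes of coefficients with any finite number of bounded derivatives (Theorem 2).
2. **An optimal kernel.** Ridge regression with an explicit symmetric kernel attains this rate on $\mathcal E$ (Theorem 5).
3. **The parametric rate.** A nonlinear estimator that knows the input covariance has error $O(1/n)$ on $\mathcal E$ if $\tau>0$, and $O(\log n/n)$ if $\tau=0$ (Theorem 7).

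For example, when $d=3$, $s=2$ and $\tau=0$, the best kernel gives $n^{-8/11}$, whereas $\log n/n$ is achievable.

Linear estimators are known to be suboptimal on some spatially inhomogeneous or nonconvex classes (Donoho and Johnstone, 1998; Hayakawa and Suzuki, 2020), and our lower bound belongs to this tradition. Our upper bounds use the exponential localization behind numerical homogenization (Målqvist and Peterseim, 2014; Owhadi, 2017). With it, Schäfer et al. (2021) reconstruct an $N\times N$ Green's matrix to accuracy $\epsilon$ from a multiresolution band of width $O(\log(N/\epsilon))$. Chen and Sanz-Alonso (2024) estimate precision matrices from bands of similar width. Our new ingredient is Lipschitz stability across all scales from a band of constant width (Theorem 6).

Section 2 defines the model and the estimators, and Section 3 gives the error bounds. The longer proofs are in the appendices.

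### 1.1 Motivating Example

The following informal calculation explains the gap. Consider $-(Au')'=f$ on $[0,1]$ with zero boundary values. Let $\Phi(x)=\int_0^xA^{-1}$ and suppose $\Phi(1)=1$. The Green's function is
$$
G(x,y)=\Phi(x)(1-\Phi(y)),\qquad x\le y.
$$
Perturb $\Phi(x)=x$ by $1/h$ oscillating bumps, of width and height of order $h$, with unknown signs $\omega_a$. Then $G$ contains about $h^{-2}$ bumps of height $h^2$ with signs $\omega_a\omega_b$.

For random signs these products are uncorrelated, so a linear estimator must treat them as separate unknowns. Ignoring them costs $h^{2s+4}$ in prediction error. If noise of unit energy is spread over $1/h$ output directions, estimating them costs $h/n$ each, or $1/(nh)$ in total. The two costs balance at $n^{-(2s+4)/(2s+5)}$. An estimator that can multiply has only $1/h$ unknowns, and should pay only $1/n$.

### 1.2 Definitions and Notation

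For functions, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(D)$. For matrices and operators, $\|\cdot\|$ is the operator norm, $\|\cdot\|_2$ is the Hilbert–Schmidt norm, and $\langle\cdot,\cdot\rangle$ is the trace inner product. We identify a function $G$ with the operator $f\mapsto\int G(x,\cdot)f(x)\,dx$.

The constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, may depend on $d,s,\tau,\Lambda$, the smoothness index $\beta$ below, and the constants in Assumption 1. They never depend on $n$ or on $T\in\mathcal E$.

Fix a sufficiently regular orthonormal basis $\{\psi_\mu\}$ of periodized Daubechies tensor wavelets. Let $|\mu|\ge0$ denote the level, with the constant function placed at level zero, and write $v_\mu=\langle v,\psi_\mu\rangle$. We use two standard properties (Daubechies, 1992; Dahmen, 1997).

- **(W1)** For $|t|\le\max(s,1)$, we have $\|v\|_{H^t}^2\asymp\sum_\mu4^{t|\mu|}v_\mu^2$.
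- **(W2)** The supports at level $j$ have diameter at most $h_j:=h_02^{-j}$. A ball of radius $r$ meets at most $C(1+2^jr)^d$ of them.

We write $\operatorname{dist}(\mu,\nu)$ for the distance between the supports of $\psi_\mu$ and $\psi_\nu$. The entries of an operator $S$ are $S_{\mu\nu}=\langle\psi_\mu,S\psi_\nu\rangle$, so rows correspond to outputs.

## 2 Model and Estimators

We observe $n\ge2$ independent copies $(F_i,U_i)$ of a pair $(F,U)$ with
$$
U=TF+\varepsilon,\qquad T\in\mathcal E.
$$

**Assumption 1.** The input $F\in L^2(D)$ is centered with covariance $\Sigma$. For some $s>d/2$ and all $v\in L^2(D)$,
$$
\langle\Sigma v,v\rangle\asymp\|v\|_{H^{-s}}^2,\qquad \mathbb E e^{\langle F,v\rangle}\le e^{C\langle\Sigma v,v\rangle}.
$$

**Assumption 2.** The noise $\varepsilon$ is centered and independent of $F$, and $\mathbb E\|\varepsilon\|_{H^\tau}^2\le1$ for a fixed $\tau\in[0,d/2)$.

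Gaussian Matérn fields satisfy Assumption 1. Up to scaling, Assumption 2 with $\tau=0$ includes the subgaussian noise of Stepaniants (2023). It excludes white noise.

The excess prediction risk of an estimator $\widehat T$ is $\|\widehat T-T\|_\Sigma^2$, where
$$
\|S\|_\Sigma^2:=\mathbb E\|SF\|^2\asymp\sum_{\mu,\nu}4^{-s|\nu|}S_{\mu\nu}^2 .
$$
Let $\mathcal H_\Sigma$ be the Hilbert space obtained by completing the bounded operators in this norm. For self-adjoint $S$,
$$
\|S\|_\Sigma^2\asymp\sum_{|\nu|\le|\mu|}4^{-s|\nu|}S_{\mu\nu}^2\asymp\sum_{\mu,\nu}4^{-s\min(|\mu|,|\nu|)}S_{\mu\nu}^2. \tag{2}
$$
Every $T\in\mathcal E$ satisfies $\mathbb E\|TF\|_{H^1}^2\lesssim\mathbb E\|F\|^2\lesssim1$. With $\bar J=\lceil\log_2n\rceil$, it follows that
$$
\sum_{|\mu|>\bar J}\sum_\nu4^{-s|\nu|}T_{\mu\nu}^2\lesssim n^{-2}. \tag{3}
$$

### 2.1 RKHS Estimators

Given an RKHS $\mathcal G$ continuously embedded in $L^2(D\times D)$ and $\lambda>0$, the estimator of Stepaniants (2023) is
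$$
\widehat G_{n,\lambda}=\operatorname*{argmin}_{G\in\mathcal G}\ \frac1n\sum_{i=1}^n\|U_i-GF_i\|^2+\lambda\|G\|_{\mathcal G}^2. \tag{4}
$$

**Definition 1 (Linear Estimator).** An estimator with values in $\mathcal H_\Sigma$ is *linear* if, for each value of the inputs, it is a continuous affine function of $(U_1,\dots,U_n)\in L^2(D)^n$.

The normal equations show that (4) is linear for every kernel, including symmetrized ones. The kernel and $\lambda$ may depend on $n$, on the inputs, and on the laws of $F$ and $\varepsilon$. If a bias term is fitted jointly by ridge regression, the operator part is still linear. Since $F$ is centered, the bias term then only adds to the risk.

### 2.2 A Wavelet Kernel

Define the integer $J$ by $2^J\le n^{1/(2s+4+d-2\tau)}<2^{J+1}$, and set
$$
r_j=2h_0\,2^{-(2s/d)(j-J)_+},\qquad
\mathcal M=\big\{(\mu,\nu):|\mu|,|\nu|\le\bar J,\ \operatorname{dist}(\mu,\nu)<r_{\min(|\mu|,|\nu|)}\big\}.
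$$
The distance condition is vacuous when $\min(|\mu|,|\nu|)\le J$. With $\Psi_{\mu\nu}=\frac12(\psi_\mu\otimes\psi_\nu+\psi_\nu\otimes\psi_\mu)$, our kernel is
$$
K_n(x,y,\xi,\eta)=\sum_{(\mu,\nu)\in\mathcal M}4^{s\min(|\mu|,|\nu|)}\,\Psi_{\mu\nu}(x,y)\Psi_{\mu\nu}(\xi,\eta). \tag{5}
$$
It is continuous and positive semidefinite. Its RKHS consists of the symmetric matrices supported on $\mathcal M$, and the squared RKHS norm is the last sum in (2).

### 2.3 A Nonlinear Estimator

For a constant $\rho$ to be fixed in Theorem 6, define the band
$$
\mathcal S=\big\{(\mu,\nu):|\nu|\le|\mu|,\ \operatorname{dist}(\mu,\nu)<\rho h_{|\nu|}\big\}
$$
and the seminorm
$$
\|X\|_{\mathcal S,n}^2=\sum_{(\mu,\nu)\in\mathcal S,\ |\mu|\le\bar J}4^{-s|\nu|}X_{\mu\nu}^2.
$$

Assumption 1 gives $|v_\nu|\lesssim2^{s|\nu|}(\mathbb E\langle F,v\rangle^2)^{1/2}$. By the Riesz theorem, the mean-square closure of the variables $\langle F,v\rangle$ contains a variable $Z_\nu=Z_\nu(F)$ with
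$$
\mathbb E[Z_\nu\langle F,v\rangle]=v_\nu\ \text{ for all } v,\qquad \mathbb EZ_\nu^2\lesssim4^{s|\nu|}.
$$
It is determined by $\Sigma$, and is formally $\langle F,\Sigma^{-1}\psi_\nu\rangle$. Thus
$$
Y_{\mu\nu}=\frac1n\sum_{i=1}^n\langle U_i,\psi_\mu\rangle Z_\nu(F_i)
$$
is unbiased for $T_{\mu\nu}$. Our estimator $\widetilde T_n\in\mathcal E$ fits these numbers on the band:
$$
\|\widetilde T_n-Y\|_{\mathcal S,n}\le\inf_{T'\in\mathcal E}\|T'-Y\|_{\mathcal S,n}+1/n. \tag{6}
$$
To make it measurable, we take the first operator satisfying (6) in a fixed sequence that is dense in $\mathcal E$ for this seminorm.

## 3 Error Analysis

Assumption 1 is in force throughout this section.

### 3.1 Lower Bound for All Kernels

Put $\mathcal E_0=\mathcal E$. For an integer $\beta\ge1$, let $\mathcal E_\beta\subset\mathcal E$ be the subclass with $\|A-I\|_{C^\beta}+\|V-1\|_{C^\beta}\le1$.

**Theorem 2 (Kernel Barrier).** *Let $\beta\ge0$ be an integer and put $\gamma=2s+4+4\beta$. There is $c>0$ such that, for every sufficiently large $n$, some Gaussian noise law satisfying Assumption 2 has the following property. For any linear estimators $\widehat T_1,\dots,\widehat T_m$ with $\log m\le cn^{d/(\gamma+d-2\tau)}$, there is $T\in\mathcal E_\beta$ for which*
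$$
\mathbb P\Big(\min_{l\le m}\|\widehat T_l-T\|_\Sigma^2\ge c\,n^{-\gamma/(\gamma+d-2\tau)}\Big)\ge\frac34 .
$$

The proof is in Appendix A. Since the minimum is inside the probability, the theorem covers any data-driven choice among the $m$ estimators. One example is cross-validation over a polynomially large grid of kernels, lengthscales and penalties.

**Remark 3.** The noise law in Theorem 2 depends on $n$. For $\tau>0$, the proof gives the same conclusion for the fixed Gaussian law with covariance $c(I-\Delta)^{-d/2-\tau}$. For small $c$, this law satisfies Assumption 2 with $\tau/2$ in place of $\tau$, so Theorem 7 below gives the rate $1/n$ for it. The polynomial gap therefore occurs for a single Matérn noise law.

### 3.2 The Best Kernel

To match Theorem 2 we need to bound the entries that the kernel (5) discards. The next lemma, proved in Appendix B, does this with no smoothness of the coefficients.

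**Lemma 4.** *For all $T\in\mathcal E$ and $r>0$,*
$$
\sum_{\operatorname{dist}(\mu,\nu)\ge r}4^{|\mu|+|\nu|}T_{\mu\nu}^2\lesssim r^{-d}.
$$

It gives a deterministic error of order $2^{-(2s+4)J}$. In Appendix C we show that the noise contributes $2^{(d-2\tau)J}/n$. Our choice of $J$ balances the two.

**Theorem 5 (Optimal Kernel).** *Under Assumption 2, the estimator (4) with kernel (5) and $\lambda=1/n$ satisfies*
$$
\sup_{T\in\mathcal E}\mathbb E\|\widehat G_{n,\lambda}-T\|_\Sigma^2\lesssim n^{-(2s+4)/(2s+4+d-2\tau)}.
$$

By Theorem 2 with $\beta=0$, this is the exact order of the best risk of (4), in the worst case over $\mathcal E$ and over the noise laws in Assumption 2.

### 3.3 The Parametric Rate

The kernel (5) has to estimate many entries far from the diagonal. For solution operators, these entries are stable nonlinear functions of the entries in the band.

**Theorem 6 (Stable Completion).** *There is a constant $\rho$, depending only on $d,s,\Lambda$ and the wavelet basis, such that for all $T,T'\in\mathcal E$,*
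$$
\|T'-T\|_\Sigma^2\lesssim\sum_{(\mu,\nu)\in\mathcal S}4^{-s|\nu|}(T'_{\mu\nu}-T_{\mu\nu})^2 .
$$

We prove this in Appendix D and now apply it. By (6), $\|\widetilde T_n-T\|_{\mathcal S,n}\le2\|Y-T\|_{\mathcal S,n}+1/n$. Theorem 6 and (3) then give
$$
\|\widetilde T_n-T\|_\Sigma^2\lesssim\|Y-T\|_{\mathcal S,n}^2+n^{-2}.
$$
Assumption 1 implies $\mathbb E\langle F,v\rangle^4\lesssim(\mathbb E\langle F,v\rangle^2)^2$, and Fatou's lemma extends this to $Z_\nu$. By Cauchy–Schwarz and the independence of the noise,
$$
n\operatorname{Var}(Y_{\mu\nu})\le\mathbb E[(TF)_\mu^2Z_\nu^2]+\mathbb E\varepsilon_\mu^2\,\mathbb EZ_\nu^2\lesssim4^{s|\nu|}\,\mathbb EU_\mu^2 .
$$
By (W2), row $\mu$ of $\mathcal S$ has a bounded number of entries at each of the levels $0,\dots,|\mu|$. Hence
$$
\mathbb E\|Y-T\|_{\mathcal S,n}^2\lesssim\frac1n\sum_{|\mu|\le\bar J}(1+|\mu|)\,\mathbb EU_\mu^2 .
$$
The sum is at most $(1+\bar J)\mathbb E\|U\|^2\lesssim\log n$. If $\tau>0$, it is also at most $C\,\mathbb E\|U\|_{H^{\min(\tau,1)}}^2\lesssim1$.

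For a converse, suppose $s+4>d+\tau$. Choose $p$ with $d/2+\tau<p<s+4-d/2$, and take Gaussian noise with covariance $c(I-\Delta)^{-p}$. It satisfies Assumption 2 for small $c$. For small $t\ge0$, the operators $T_t=((1+t)I-\Delta)^{-1}$ lie in $\mathcal E$. They satisfy $T_0-T_t=tT_0T_t$, so $\|T_t-T_0\|_\Sigma\gtrsim t$. The Kullback–Leibler divergence between the two samples is at most $Cnt^2\,\mathbb E\|F\|_{H^{p-4}}^2\lesssim nt^2$. For $t=cn^{-1/2}$, Pinsker's inequality shows that the sum of the two error probabilities of any test is at least $1/2$. Every estimator thus has risk at least $c/n$ at $T_0$ or at $T_t$. We have proved the following.

**Theorem 7 (Parametric Rate).** *Under Assumption 2, the estimator (6), which uses $\Sigma$, $s$ and $\Lambda$, satisfies*
$$
\sup_{T\in\mathcal E}\mathbb E\|\widetilde T_n-T\|_\Sigma^2\lesssim
\begin{cases}1/n,&\tau>0,\\ (\log n)/n,&\tau=0.\end{cases}
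$$
*Suppose also that $s+4>d+\tau$, which always holds for $d\le4$. Then there is a Gaussian noise law satisfying Assumption 2 under which every estimator has worst-case risk at least $c/n$ on $\mathcal E$.*

## 4 Conclusion

For equation (1) with noise of bounded mean square $L^2$ norm, kernel design can bring the RKHS estimator to the rate $n^{-(2s+4)/(2s+4+d)}$ and no further. A nonlinear estimator comes within a logarithm of the parametric rate, although the unknown coefficients are arbitrary measurable functions subject to the ellipticity bounds. The difference lies in the far field of the Green's function. A linear estimator must learn it separately, while the equation determines it from the near field.

Several questions remain open. We do not know whether the logarithm for $\tau=0$ is necessary, and we give no efficient algorithm for (6). Theorem 2 does not cover kernels constructed freely from the outputs, so such kernels might close the gap. We have also not treated domains with boundary or equations that are not self-adjoint.

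## Appendix A. Proof of Theorem 2

Put $h=n^{-1/(\gamma+d-2\tau)}$ and
$$
\Gamma_h=h^{d+2\tau}(I-h^2\Delta)^{-d}.
$$
Gaussian noise with covariance $c\Gamma_h$ satisfies Assumption 2 for small $c$, because
$$
\mathbb E\|\varepsilon\|_{H^\tau}^2\le ch^d\sum_{k\in\mathbb Z^d}(1+h^2|2\pi k|^2)^{\tau-d}\lesssim c .
$$
The argument below applies to Gaussian noise whose covariance $\Gamma$ is any trace-class Fourier multiplier with $\Gamma\succeq c\Gamma_h$. This includes the law in Remark 3. For such $\Gamma$,
$$
\|\Gamma^{-1/2}u\|^2\lesssim h^{-d-2\tau}\sum_{|\alpha|\le d}h^{2|\alpha|}\|\partial^\alpha u\|^2. \tag{7}
$$

### A.1 A Quadratic Family of Green's Functions

Let $G_0(x,y)=g_0(x-y)$ be the Green's function of $T_0=(I-\Delta)^{-1}$. It is smooth off the diagonal. The Fourier coefficients of $\partial_1^2g_0$ are bounded and nonconstant, so they are not a polynomial in the frequency. Therefore $\partial_1^2g_0$ is not supported at the origin. We can thus fix disjoint closed cubes $O_1,O_2$ such that $\partial_{x_1}\partial_{y_1}G_0$ has one sign and is bounded away from zero near $O_2\times O_1$.

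Place $N\asymp h^{-d}$ disjoint cubes $Q_a=x_a+(0,h)^d$ in each of $O_1$ and $O_2$, indexed by sets $I_1$ and $I_2$. Let $p=\lceil s\rceil$, fix a nonzero $\varphi^\circ\in C_c^\infty((0,2^{-p})^d)$, and let $e_1$ be the first coordinate vector. Define
$$
\varphi(x)=\sum_{\sigma\in\{0,1\}^p}(-1)^{|\sigma|}\varphi^\circ(x-t_\sigma e_1),\qquad t_\sigma=\sum_{i=1}^p\sigma_i2^{-i}.
$$
The summands have disjoint supports in $(0,1)^d$, and the signs form the Prouhet–Thue–Morse sequence. Put $\varphi_a(x)=\varphi((x-x_a)/h)$, and define $\varphi_a^\circ$ in the same way.

For $\omega\in\{-1,1\}^{2N}$ and a small constant $\eta>0$, set
$$
\Phi_\omega(x)=x+\zeta\sum_a\omega_a\varphi_a(x)e_1,\qquad\zeta=\eta h^{1+\beta}.
$$
Then $\|D\Phi_\omega-I\|_{C^\beta}\lesssim\eta$, and $\Phi_\omega$ is a diffeomorphism that preserves each $Q_a$. Let $C_\omega u=u\circ\Phi_\omega$, and let $L_\omega$ be the operator (1) with
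$$
A=\det(D\Phi_\omega)\,(D\Phi_\omega)^{-1}(D\Phi_\omega)^{-\top},\qquad V=\det(D\Phi_\omega).
$$
A change of variables, familiar from inverse conductivity problems (Kohn and Vogelius, 1984), gives $C_\omega^*L_\omega C_\omega=I-\Delta$. Hence
$$
T_\omega:=L_\omega^{-1}=C_\omega T_0C_\omega^*,
$$
and $T_\omega\in\mathcal E_\beta$ once $\eta$ is fixed small enough.

Since the cubes are disjoint, $C_\omega=\bar C+\sum_a\omega_aC_a$, where $\bar C$ does not depend on $\omega$ and
$$
C_au(x)=\tfrac12\big[u(x+\zeta\varphi_a(x)e_1)-u(x-\zeta\varphi_a(x)e_1)\big].
$$
Thus $T_\omega$ is exactly quadratic in $\omega$:
$$
T_\omega=\bar T+\sum_a\omega_aT^a+S_{\theta(\omega)}, \tag{8}
$$
where $\bar T$ and $T^a$ do not depend on $\omega$, and
$$
\theta(\omega)=(\omega_a\omega_b)_{a<b},\qquad S_\theta=\sum_{a<b}\theta_{ab}T^{ab},\qquad T^{ab}=C_aT_0C_b^*+C_bT_0C_a^* .
$$
Let $\mathcal V$ be the $N^2$-dimensional space of vectors $\theta$ supported on the pairs $a\in I_1$, $b\in I_2$.

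**Lemma 8.** *There is $\varsigma>0$ with $\varsigma^2\asymp h^{\gamma+2d}$ such that $\|S_\theta\|_\Sigma\ge\varsigma|\theta|$ for all $\theta\in\mathcal V$. Moreover, $\mathbb E\|\Gamma^{-1/2}T^{ab}F\|^2\lesssim1/n$ for $a\in I_1$ and $b\in I_2$.*

*Proof.* If $a$ and $b$ lie in different index sets, then $C_aT_0C_b^*$ has the kernel
$$
g_{ab}(x,y)=\zeta^2\varphi_b(x)\varphi_a(y)\,w\big(x,y,\zeta\varphi_b(x),\zeta\varphi_a(y)\big),
$$
where
$$
w(x,y,z,z')=\frac14\int_{-1}^1\!\int_{-1}^1\partial_{x_1}\partial_{y_1}G_0(x+tze_1,\,y+t'z'e_1)\,dt\,dt'.
$$
For small $z,z'$, the function $w$ is smooth and even in $z$. On $O_2\times O_1$ it has one sign and is bounded away from zero.

For $\theta\in\mathcal V$, let $g_\theta$ be the kernel of $S_\theta$ and put $R(x,y)=\sum_{a\in I_1,b\in I_2}\theta_{ab}\varphi_b(x)\varphi_a(y)$. The supports are disjoint, so
$$
\Big|\iint g_\theta R\Big|\gtrsim\zeta^2h^{2d}|\theta|^2,\qquad\int\|R(\cdot,y)\|_{H^s}^2\,dy\lesssim h^{2d-2s}|\theta|^2 .
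$$
The second bound follows by interpolation between $L^2$ and $H^p$. Since $\|S_\theta\|_\Sigma^2\asymp\int\|g_\theta(\cdot,y)\|_{H^{-s}}^2dy$, duality gives $\|S_\theta\|_\Sigma\gtrsim\zeta^2h^{d+s}|\theta|$. This is the first claim.

For the second, consider either of the two kernels making up $T^{ab}$, say $g_{ab}$. Fix $y\in Q_a$ and $|\alpha|\le d$. We can write
$$
f(x):=\zeta^{-2}h^{|\alpha|}\partial_y^\alpha g_{ab}(x,y)=\varphi_b(x)\,q(x,\varphi_b(x)).
$$
Here $q(x,z)$ is even in $z$. It is bounded uniformly in $h$ and $y$, together with its $x$-derivatives up to order $p$ at fixed $z$. In particular $\|f\|\lesssim h^{d/2}$. Evenness gives, for smooth $v$,
$$
\langle f,v\rangle=\int\varphi_b^\circ(x)\sum_\sigma(-1)^{|\sigma|}\,q\big(x+ht_\sigma e_1,\varphi_b^\circ(x)\big)\,v(x+ht_\sigma e_1)\,dx .
$$
The inner sum is a $p$-fold finite difference. Up to sign, it equals
$$
\int_{\prod_{i}[0,h2^{-i}]}\partial_1^p[q(\cdot,z)v]\big(x+(t_1+\dots+t_p)e_1\big)\,dt\qquad\text{at } z=\varphi_b^\circ(x).
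$$
Cauchy–Schwarz yields $\|f\|_{H^{-p}}\lesssim h^{p+d/2}$, and interpolation gives $\|f\|_{H^{-s}}\lesssim h^{s+d/2}$. We integrate over $y\in Q_a$ and use Assumption 1 and (7):
$$
\mathbb E\|\Gamma^{-1/2}T^{ab}F\|^2\lesssim h^{-d-2\tau}\zeta^4h^{2s+2d}\asymp h^{\gamma+d-2\tau}=1/n.\qquad\blacksquare
$$

### A.2 Products of Random Signs

**Lemma 9.** *Let $\omega$ be uniform on $\{-1,1\}^{2N}$, and let $P$ be an orthogonal projection on $\mathbb R^{\binom{2N}2}$ of rank at least $N^2/4$. For large $N$,*
$$
\mathbb P(|P\theta(\omega)|\le N/4)\le4e^{-cN}.
$$

*Proof.* We use the inequality of Talagrand (1996). It states that a convex $\ell$-Lipschitz function of independent variables in $[-1,1]$ differs from its median by at least $t$ with probability at most $4e^{-t^2/(16\ell^2)}$.

The function $f(\omega)=|P\theta(\omega)|$ is a supremum of quadratic forms $\frac12\omega^\top M\omega$ with $M$ symmetric and $\|M\|_2\le\sqrt2$. Hence $f(\omega)+|\omega|^2$ is convex and $5\sqrt N$-Lipschitz on $[-1,1]^{2N}$. Since $|\omega|^2$ is constant on the vertices, the inequality applies to $f$ with $\ell=5\sqrt N$.

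The coordinates of $\theta(\omega)$ are orthonormal random variables, so $\mathbb Ef^2\ge N^2/4$. The median of $f$ is therefore at least $N/2-C\sqrt N\ge3N/8$. Now take $t=N/8$. ∎

### A.3 Bias or Variance

Define $\mathcal X:\mathcal V\to L^2(D)^n$ by $\mathcal X\theta=(\Gamma^{-1/2}S_\theta F_i)_{i\le n}$. Lemma 8 gives $\mathbb E\|\mathcal X\|_2^2\lesssim N^2$. By Markov's inequality there is a constant $C_1$ such that, with probability at least $0.9$, at most $N^2/4$ singular values of $\mathcal X$ exceed $C_1$. Fix inputs in this event, and draw $\omega$ uniformly and independently of the noise.

Consider one linear estimator, with linear part $\mathcal R:L^2(D)^n\to\mathcal H_\Sigma$. By (8),
$$
\widehat T-T_\omega=v_0+\sum_a\omega_av_a+\mathcal B\theta(\omega)+\mathcal R(\varepsilon_1,\dots,\varepsilon_n),
\qquad \mathcal B\theta=\mathcal R\big((S_\theta F_i)_i\big)-S_\theta,
$$
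where $v_0,v_a\in\mathcal H_\Sigma$ are fixed. Let $\Gamma^{1/2}$ act on each of the $n$ components, and put $t=\varsigma/(2C_1)$. Let $k$ be the number of singular values of the compact operator $\mathcal R\Gamma^{1/2}$ that exceed $t$.

*Case 1: $k\ge N^2/4$.* Condition on $\omega$, and project the error onto the corresponding $k$ left singular vectors. The projection is Gaussian, with density at most $(2\pi t^2)^{-k/2}$. A ball of radius $t\sqrt k/2$ in $\mathbb R^k$ has volume at most $(2\pi et^2/4)^{k/2}$. Hence $\|\widehat T-T_\omega\|_\Sigma\ge tN/4$, except with probability $(e/4)^{k/2}$.

*Case 2: $k<N^2/4$.* There is a subspace of $\mathcal V$, of dimension at least $N^2/2$, on which $\|\mathcal X\theta\|\le C_1|\theta|$ and $\mathcal X\theta$ is orthogonal to the top $k$ right singular vectors of $\mathcal R\Gamma^{1/2}$. On this subspace,
$$
\|\mathcal B\theta\|_\Sigma\ge\|S_\theta\|_\Sigma-\|\mathcal R\Gamma^{1/2}\mathcal X\theta\|_\Sigma\ge\varsigma|\theta|/2 .
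$$
Condition on the noise. Let $\Pi$ be the projection onto the orthogonal complement of the $2N+1$ vectors $v_a$ and $v_0+\mathcal R(\varepsilon_1,\dots,\varepsilon_n)$. Requiring also that $\Pi\mathcal B\theta=\mathcal B\theta$ leaves a subspace of dimension at least $N^2/2-2N-1\ge N^2/4$. So the spectral projection $P$ of $(\Pi\mathcal B)^*\Pi\mathcal B$ for $[\varsigma^2/4,\infty)$ has rank at least $N^2/4$. By Lemma 9,
$$
\|\widehat T-T_\omega\|_\Sigma\ge\|\Pi\mathcal B\theta(\omega)\|_\Sigma\ge\tfrac\varsigma2|P\theta(\omega)|\ge\varsigma N/8,
$$
except with probability $4e^{-cN}$.

In both cases the squared error is at least $c\varsigma^2N^2\asymp h^\gamma$, except with probability $4e^{-c'N}$. Suppose $\log m\le c'N/2$. For large $n$, a union bound shows that all $m$ estimators have at least this error with probability at least $0.8$ over the inputs, the noise and $\omega$. The same is then true for some fixed $\omega$. Since $N\asymp n^{d/(\gamma+d-2\tau)}$, this proves Theorem 2. ∎

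## Appendix B. Localization in Wavelet Coordinates

Let $\mathbf D=\operatorname{diag}(2^{-|\mu|})$ and $\mathbf L=\mathbf D\,(\langle\psi_\mu,L\psi_\nu\rangle)_{\mu,\nu}\,\mathbf D$. By (W1), there is a constant $\kappa\ge2$ with $\kappa^{-1}I\preceq\mathbf L\preceq\kappa I$ on $\ell^2$. The inverse $\mathbf T=\mathbf L^{-1}$ has entries $2^{|\mu|+|\nu|}T_{\mu\nu}$.

For $j\ge-1$, let $P_j$ be the coordinate projection onto the levels at most $j$, and put $P_j^\perp=I-P_j$. Let $W_j$ be the inverse of $P_j^\perp\mathbf LP_j^\perp$ on the image of $P_j^\perp$, extended by zero. Thus $W_{-1}=\mathbf T$. For $j\ge0$ define
$$
H_j=(I-W_j\mathbf L)P_j,\qquad B_j=\mathbf LH_j,\qquad\Theta_j=P_j\mathbf TP_j .
$$
The vector $u=H_jv$ is the unique solution of
$$
P_ju=P_jv,\qquad P_j^\perp\mathbf Lu=0. \tag{9}
$$
In particular $B_j=P_jB_jP_j$. From $H_j=\mathbf TB_j$ we obtain
$$
\Theta_jB_j=P_j,\qquad\mathbf TP_j=H_j\Theta_j. \tag{10}
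$$
On the image of $P_j$, the spectrum of $\Theta_j$ lies in $[\kappa^{-1},\kappa]$.

Say that a matrix has *reach* $r$ if its entries vanish whenever $\operatorname{dist}(\mu,\nu)>r$. Since $L$ is local, $\mathbf L$ has reach zero. The reach of a product is controlled by
$$
\operatorname{dist}(\mu,\nu)\le\operatorname{dist}(\mu,\xi)+h_{|\xi|}+\operatorname{dist}(\xi,\nu). \tag{11}
$$
Put $\vartheta=1-\kappa^{-2}$. Call $M$ *$j$-local* if $M=\sum_{q\ge0}M_q$, where $M_q$ has reach $qh_j$ and $\|M_q\|\lesssim\vartheta^q$ uniformly in $j$.

We use the polynomial argument for decay of inverses (Demko et al., 1984; Kornhuber et al., 2018). In the Neumann series
$$
W_j=\kappa^{-1}\sum_{q\ge0}P_j^\perp\big[(I-\mathbf L/\kappa)P_j^\perp\big]^q,
$$
all intermediate indices have level at least $j+1$. By (11), the matrices $W_j$, $W_j\mathbf L$, $\mathbf LW_j$ and $\mathbf LW_j\mathbf L$ are $(j+1)$-local, and therefore $j$-local. The same follows for $H_j$ and $B_j$.

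Let $X^{\ge r}$ keep the entries of $X$ with $\operatorname{dist}(\mu,\nu)\ge r$, and put $X^{<r}=X-X^{\ge r}$. With $e^a=\vartheta^{-1/2}$, define the norm
$$
\|X\|_{(j)}=\sup_{r\ge0}e^{ar/h_j}\|X^{\ge r}\|_2 .
$$
It does not increase when entries are decreased in absolute value.

**Lemma 10.** *Let $j\ge0$ and let $M$ be $j$-local. Then*

(a) $\|X\|_{(j)}^2\le\|X\|_2\|X\|_{(j+1)}$;

(b) $\|MP_{j-1}^\perp X\|_{(j)}+\|XP_{j-1}^\perp M\|_{(j)}\lesssim\|X\|_{(j)}$;

(c) $\|MP_j\|_{(j)}+\|P_jM\|_{(j)}\lesssim2^{jd/2}$.

*Proof.* Part (a) follows from $h_{j+1}=h_j/2$ and $\|X^{\ge r}\|_2\le\|X\|_2$. For (b), inequality (11) gives
$$
\|(M_qP_{j-1}^\perp X)^{\ge r}\|_2\le\|M_q\|\,\|X^{\ge r-(q+1)h_j}\|_2\lesssim\vartheta^qe^{a(q+1)}e^{-ar/h_j}\|X\|_{(j)} .
$$
This also holds when $r<(q+1)h_j$, and it is summable in $q$. For (c), the rank of $P_j$ is $O(2^{jd})$, so $\|M_qP_j\|_{(j)}\lesssim e^{aq}\vartheta^q2^{jd/2}$. The remaining terms follow by transposition. ∎

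*Proof of Lemma 4.* The vector $u=(W_{j-1}-W_j)v$ satisfies $P_ju=P_jW_{j-1}v$ and $P_j^\perp\mathbf Lu=0$. By (9),
$$
W_{j-1}-W_j=(I-W_j\mathbf L)\,P_jW_{j-1}.
$$
The matrix $W_{j-1}$ is $j$-local, and the nonzero rows of $P_jW_{j-1}$ have level exactly $j$. Lemma 10(b,c) gives $\|W_{j-1}-W_j\|_{(j)}\lesssim2^{jd/2}$. Entrywise, $\mathbf T=\sum_{j\ge0}(W_{j-1}-W_j)$. Therefore
$$
\|\mathbf T^{\ge r}\|_2\lesssim\sum_{j\ge0}2^{jd/2}e^{-ar/h_j}\lesssim r^{-d/2}.\qquad\blacksquare
$$

## Appendix C. Proof of Theorem 5

Let $\mathcal G$ be the RKHS of (5). By (2), the norms $\|\cdot\|_{\mathcal G}$ and $\|\cdot\|_\Sigma$ are equivalent on $\mathcal G$, uniformly in $n$.

**1. Deterministic error.** Let $G^\circ\in\mathcal G$ be the restriction of the matrix of $T$ to $\mathcal M$, and put $R=T-G^\circ$. Then $\|G^\circ\|_{\mathcal G}\lesssim1$. By (2), (3) and Lemma 4,
$$
\|R\|_\Sigma^2\lesssim n^{-2}+\sum_{j>J}4^{-(s+2)j}r_j^{-d}\lesssim2^{-(2s+4)J}. \tag{12}
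$$

**2. Counting entries in a row.** Put
$$
m_j=(1+2^jr_j)^d\lesssim1+2^{jd}4^{-s(j-J)_+}.
$$
By (W2), a row of $\mathcal M$ at level $k$ has $O(m_j)$ entries at each level $j\le k$. It has $O(2^{(j-k)d}m_k)$ entries at each level $j>k$. Since $2s>d$ and $\bar J\lesssim2^{dJ}$,
$$
\sum_{\nu:(\mu,\nu)\in\mathcal M}4^{-s(|\nu|-|\mu|)_+}\lesssim2^{d\min(|\mu|,J)}\le2^{(d-2\tau)J}4^{\tau|\mu|}. \tag{13}
$$
Define $X:\mathcal G\to L^2(D)$ by $XG=GF$, and define $X_i$ likewise from $F_i$. Cauchy–Schwarz gives
$$
\|X^*u\|_{\mathcal G}^2\le\sum_\mu u_\mu^2\sum_{\nu:(\mu,\nu)\in\mathcal M}4^{-s(|\nu|-|\mu|)_+}\big(2^{s|\nu|}F_\nu\big)^2. \tag{14}
$$
The variables $2^{s|\nu|}F_\nu$ are uniformly subgaussian. By (13), (14) and Assumption 2,
$$
\mathbb E\Big\|\frac1n\sum_iX_i^*\varepsilon_i\Big\|_{\mathcal G}^2=\frac1n\mathbb E\|X^*\varepsilon\|_{\mathcal G}^2\lesssim\frac{2^{(d-2\tau)J}}n. \tag{15}
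$$

**3. The empirical covariance.** Let $\widehat C=\frac1n\sum_iX_i^*X_i$. Norm equivalence gives $\mathbb E\widehat C\succeq4c_0I$ for a constant $c_0>0$. Only $O(n^d)$ variables $F_\nu$ occur in (14). Bounding each term by their maximum and using (13), we get
$$
\mathbb E\|X\|^{2q}\le(C_q2^{dJ}\log n)^q .
$$
With $\ell=2^{(d+1)J}$ and $q=d+2$, it follows that
$$
\mathbb E\big[\|X\|^2\mathbf 1_{\{\|X\|^2>\ell\}}\big]\le\ell^{1-q}\,\mathbb E\|X\|^{2q}\lesssim2^{-J}(\log n)^{d+2}\to0 .
$$
For large $n$, the truncated matrices $X_i^*X_i\mathbf 1_{\{\|X_i\|^2\le\ell\}}$ thus have mean at least $2c_0I$.

We apply the matrix Chernoff inequality (Tropp, 2012). Consider a sum of independent positive semidefinite $k\times k$ matrices of norm at most $\ell$, whose expectation is at least $tI$. The inequality states that its smallest eigenvalue is below $t/2$ with probability at most $ke^{-t/(8\ell)}$. Here $k\lesssim n^{2d}$ and $n/\ell\ge2^{3J}$. Hence the event $\Omega=\{\widehat C\succeq c_0I\}$ satisfies $\mathbb P(\Omega^c)\lesssim n^{-4}$.

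**4. Combining the bounds.** The normal equations give
$$
\widehat G_{n,\lambda}-G^\circ=(\widehat C+\lambda I)^{-1}\Big(\frac1n\sum_iX_i^*RF_i+\frac1n\sum_iX_i^*\varepsilon_i-\lambda G^\circ\Big).
$$
On $\Omega$, the first sum contributes a squared norm of at most $c_0^{-1}\frac1n\sum_i\|RF_i\|^2$. Together with (15), this yields
$$
\mathbb E\big[\|\widehat G_{n,\lambda}-G^\circ\|_{\mathcal G}^2\mathbf 1_\Omega\big]\lesssim\|R\|_\Sigma^2+\frac{2^{(d-2\tau)J}}n+n^{-2}.
$$
On $\Omega^c$, comparison with $G=0$ in (4) gives $\|\widehat G_{n,\lambda}\|_{\mathcal G}^2\le\sum_i\|U_i\|^2$. The noise is independent of $\Omega$, and $\mathbb E\|F\|^4\lesssim1$. So $\Omega^c$ contributes at most $Cn\,\mathbb P(\Omega^c)^{1/2}\lesssim1/n$. The theorem follows from (12) and the definition of $J$. ∎

## Appendix D. Proof of Theorem 6

We use the matrices of Appendix B. A prime marks those belonging to $T'$, and $\delta X$ denotes $X'-X$. The nonzero rows of $\delta H_j$ have level greater than $j$. Put $w_j=4^{-(s+1)j}$ and
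$$
\begin{aligned}
x_j&=2^{-j}\|\delta B_j\|_2+\|\mathbf D\,\delta H_j\|_2,\\
y_j&=2^{-j}\|\delta B_j\|_{(j)}+\|\mathbf D\,\delta H_j\|_{(j)},\\
z_j^2&=\sum_{|\nu|\le j,\ \operatorname{dist}(\mu,\nu)<\rho h_j}4^{-\max(j,|\mu|)}(\delta\mathbf T)_{\mu\nu}^2 .
\end{aligned}
$$
The implicit constants in this appendix do not depend on $\rho$. The main step is the first. It shows that, summed over scales, the differences have exponential tails relative to their own size.

**1. Bounding $y$ by $x$.** We claim that
$$
\delta B_j=(I-\mathbf L'W_j')\,\delta B_{j+1}H_j,\qquad
\delta H_j=(\delta H_{j+1}-W_j'\,\delta B_{j+1})H_j. \tag{16}
$$
Let $u=H_jv$. By (9), $H_{j+1}u=u$, and so $B_{j+1}u=B_jv$. Put $g=\delta B_{j+1}u$ and $u'=H_{j+1}'u-W_j'g$. Then $P_ju'=P_jv$ and
$$
\mathbf L'u'=B_jv+(I-\mathbf L'W_j')g .
$$
The projection $P_j^\perp$ annihilates the right side. By (9), $u'=H_j'v$ and $\mathbf L'u'=B_j'v$, which proves (16).

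Apply Lemma 10(b) to (16), using $H_j=(I-W_j\mathbf L)P_j$. The entries of $\mathbf D$ are at most $2^{-j}$ on the nonzero rows of $W_j'$, so
$$
y_j\lesssim2^{-j-1}\|\delta B_{j+1}\|_{(j)}+\|\mathbf D\,\delta H_{j+1}\|_{(j)} .
$$
Lemma 10(a) then gives $y_j^2\lesssim x_{j+1}y_{j+1}$. Since $w_j\asymp w_{j+1}$, Cauchy–Schwarz yields
$$
\sum_jw_jy_j^2\lesssim\Big(\sum_jw_jx_j^2\Big)^{1/2}\Big(\sum_jw_jy_j^2\Big)^{1/2}.
$$
Both sums are finite, because $x_j\le y_j\lesssim2^{jd/2}$ by Lemma 10(c) and $2s>d$. Therefore
$$
\sum_jw_jy_j^2\lesssim\sum_jw_jx_j^2. \tag{17}
$$

**2. Bounding $x$ by $z$.** This step is a quantitative form of the uniqueness in covariance selection (Dempster, 1972). Write $r=\rho h_j$. By (10), $\delta\Theta_j=-\Theta_j'\,\delta B_j\,\Theta_j$. Hence $\|\delta\Theta_j\|_2\le\kappa^2\|\delta B_j\|_2$, and
$$
\begin{aligned}
\kappa^{-2}\|\delta B_j\|_2^2&\le\|\Theta_j'^{1/2}\,\delta B_j\,\Theta_j^{1/2}\|_2^2=-\langle\delta\Theta_j,\delta B_j\rangle\\
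&\le\|(\delta\Theta_j)^{<r}\|_2\|\delta B_j\|_2+\kappa^2\|\delta B_j\|_2\|(\delta B_j)^{\ge r}\|_2 .
\end{aligned}
$$
It follows that
$$
2^{-j}\|\delta B_j\|_2\lesssim z_j+e^{-a\rho}y_j. \tag{18}
$$

Next put $E=\mathbf D\,\delta H_j$. The second identity in (10) gives
$$
\mathbf DP_j^\perp\,\delta\mathbf T\,P_j=E\Theta_j+\mathbf DP_j^\perp H_j'\,\delta\Theta_j. \tag{19}
$$
The last term has Hilbert–Schmidt norm $O(2^{-j}\|\delta B_j\|_2)$. By (18), we get $\|(E\Theta_j)^{<r}\|_2\lesssim z_j+e^{-a\rho}y_j$. Moreover,
$$
\kappa^{-1}\|E\|_2^2\le\langle E\Theta_j,E\rangle\le\|(E\Theta_j)^{<r}\|_2\|E\|_2+\kappa\|E\|_2\|E^{\ge r}\|_2 .
$$
Together with (18), this gives $x_j\lesssim z_j+e^{-a\rho}y_j$. We square, sum with the weights $w_j$, and use (17):
$$
\sum_jw_jx_j^2\le C\sum_jw_jz_j^2+Ce^{-2a\rho}\sum_jw_jx_j^2 .
$$
Fix $\rho$ so that $Ce^{-2a\rho}\le1/2$. Then
$$
\sum_jw_jx_j^2\lesssim\sum_jw_jz_j^2. \tag{20}
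$$

**3. Returning to the prediction norm.** By (2) and (19),
$$
\|\delta T\|_\Sigma^2\lesssim\sum_jw_j\Big(4^{-j}\|\delta\Theta_j\|_2^2+\|\mathbf DP_j^\perp\,\delta\mathbf T\,P_j\|_2^2\Big)\lesssim\sum_jw_jx_j^2. \tag{21}
$$
Since $\delta\mathbf T$ is symmetric, restricting the sum $z_j^2$ to $|\nu|\le|\mu|$ loses at most a factor of two. Each remaining pair has $\operatorname{dist}(\mu,\nu)<\rho h_j\le\rho h_{|\nu|}$, so it belongs to $\mathcal S$. Its total weight in $\sum_jw_jz_j^2$ is at most
$$
4^{-|\mu|}\sum_{j\ge|\nu|}w_j\lesssim4^{-|\mu|-(s+1)|\nu|}.
$$
Since $(\delta\mathbf T)_{\mu\nu}=2^{|\mu|+|\nu|}(\delta T)_{\mu\nu}$, we conclude that
$$
\sum_jw_jz_j^2\lesssim\sum_{(\mu,\nu)\in\mathcal S}4^{-s|\nu|}(\delta T)_{\mu\nu}^2 .
$$
Combining this with (20) and (21) proves the theorem. ∎
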